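\documentclass[12pt,letterpaper]{article}
\usepackage{natbib,amsmath,amsthm,amssymb,enumerate}
\bibpunct{(}{)}{;}{a}{,}{,}
\numberwithin{equation}{section}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\btheta}{\boldsymbol{\theta}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\talpha}{\tilde{\boldsymbol{\alpha}}}
\newcommand{\ttheta}{\tilde{\boldsymbol{\theta}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\begin{document}

\title{A Short Proof of Identifiability for Mixtures of Regressions with Single-index}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem of Xiang and Yao for mixtures of single-index models. Fubini's theorem identifies the index, and the connectedness of an interval identifies the component curves. The proof does not differentiate the model equation or follow a permutation through the crossings of the curves. The theorem as printed omits conditions on the support and is false without them. We supply these conditions and show that they cannot be dropped. For continuously differentiable component functions, the corrected statement is necessary and sufficient. The same argument covers mixtures of linear regressions with single-index proportions.
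\end{abstract}

\section{Introduction}

A mixture of regressions describes a population made up of several unobserved groups, each with its own relation between a response and a vector of predictors. The fitted groups can be interpreted only if the distribution of the data determines them. This question was settled for normal mixtures by \citet{teicher63} and \citet{yakowitz68}, and studied for mixtures of linear regressions by \citet{hennig00}. More flexible models let the proportions \citep{young10,huang12}, or all of the component parameters \citep{huang13,wang14}, be unknown functions of the predictors.

To accommodate many predictors, \citet{xiang17} introduced the \emph{mixture of single-index models} (MSIM), with conditional density
\begin{equation}
f(y|\bx)=\sum_{j=1}^k\pi_j(\balpha^T\bx)\,\phi\{y|m_j(\balpha^T\bx),\sigma_j^2(\balpha^T\bx)\},
\label{msim}
\end{equation}
where $\phi(\cdot|\mu,\sigma^2)$ denotes the $N(\mu,\sigma^2)$ density. They also introduced the \emph{mixture of regression models with varying single-index proportions} (MRSIP),
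\begin{equation}
f(y|\bx)=\sum_{j=1}^k\pi_j(\balpha^T\bx)\,\phi(y|\bx^T\bbeta_j,\sigma_j^2).
\label{mrsip}
\end{equation}
The basic result of their paper, Theorem 2.1, asserts that (\ref{msim}) is identifiable. It is the subject of this article.

The established route to such a result joins two theories. For a single regression function, \citet{ichimura93} identifies the index by differentiation, and \citet{lin07} show that continuity is enough on a convex support. For a scalar predictor, \citet{huang13} identify the component curves. They list the points where the curves cross, find a matching permutation between consecutive crossings, and compare derivatives to carry it past each crossing. \citet{wang14} extend this result to generalized linear models. Joining the two theories takes a further argument, because $E(Y|\bx)$ can be constant when no component function is. For example, $k=2$, $m_1=\pi_2$ and $m_2=-\pi_1$ give $E(Y|\bx)=0$.

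Our proof replaces this route by two observations. First, if a second index fits the data, then the component parameters take finitely many values along each line orthogonal to it, and Fubini's theorem makes them discrete. Second, a differentiable curve that runs inside the union of the true curves agrees with one of them near every point, crossing or not, and so agrees with it everywhere. Each observation takes a few lines to prove. Neither requires continuous derivatives, and the support of $\bx$ need not have an interior point.

The printed theorem cannot be proved literally, since it fails for a predictor that is uniform on two disjoint squares (Example 1). We keep its five hypotheses and add two nondegeneracy conditions. The first is necessary for the conclusion. The second is automatic under any of the usual regularity assumptions, and the theorem is false without it.

Section \ref{sec:msim} states the result for the MSIM, and Section \ref{sec:mrsip} does so for the MRSIP. Section \ref{sec:ex} contains the counterexamples. Section \ref{sec:disc} discusses the sources of the ideas, and the proofs are collected in the Appendix.

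\section{Mixtures of Single-index Models}
\label{sec:msim}

\subsection{Model Definition and Identifiability}

Let $\X\subset\R^p$ be the closed support of $\bx$, and let $I$ be the support of $Z=\balpha^T\bx$. Thus $I$ is the closure of $\balpha^T\X$. When $\bx$ has a density, so does $Z$, and $I$ has no isolated points. Derivatives and neighborhoods are taken relative to $I$. Write
\[
\gamma_j=(m_j,\sigma_j),\qquad \btheta=(\pi_1,\ldots,\pi_k,\gamma_1,\ldots,\gamma_k),
\]
where $\pi_j\ge0$, $\sum_j\pi_j=1$ and $\sigma_j>0$. The hypotheses of \citet{xiang17} are these.
\begin{enumerate}
\item Each of $\pi_j$, $m_j$, $\sigma_j^2$ is differentiable and nonconstant on $I$.
\item The vector $\bx$ has a Lebesgue density.
\item No proper linear subspace of $\R^p$ contains $\X$.
\item The vector $\balpha$ has unit length and a positive first nonzero entry.
\item The curves are transversal: $(\gamma_i(z),\gamma_i'(z))\ne(\gamma_j(z),\gamma_j'(z))$ whenever $i\ne j$ and $z\in I$.
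\end{enumerate}
A \emph{competitor} is a $k$-component parameter $(\talpha,\ttheta)$ that gives the same distribution of $(\bx,Y)$, with $\talpha$ normalized as in condition 4 and $\ttheta$ differentiable on the support of $\talpha^T\bx$. We do not require it to be nonconstant or transversal. The model is \emph{identifiable} if every competitor has $\talpha=\balpha$ and, after one permutation of the labels, $\ttheta=\btheta$ on $I$.

Call a function of $\bx$ \emph{discrete} on a set $S\subset\R^p$ if its values lie in one countable set for Lebesgue-almost every $\bx\in S$. Put
\[
\X_+=\{\bx\in\X:\ \pi_j(\balpha^T\bx)>0\text{ for all }j\}.
\]

\begin{thm}
\label{thm:msim}
Assume conditions 1--5, and that
\begin{enumerate}[(A)]
\item $I$ is an interval, and no $\pi_j$ vanishes on a subinterval of positive length;
\item $\btheta(\balpha^T\bx)$ is not discrete on $\X_+$.
\end{enumerate}
Then model (\ref{msim}) is identifiable.
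\end{thm}

\subsection{Role of the Support Conditions}

Condition (B) says that the nonconstancy in condition 1 does not come from a step function. The next result, applied to any one of the functions in condition 1, shows that it holds in all the usual settings.

\begin{prop}
\label{prop:auto}
Assume conditions 2, 4 and (A), and let $g$ be a nonconstant differentiable real function on $I$. Then $g(\balpha^T\bx)$ is not discrete on $\X_+$ in each of the following cases:
\begin{enumerate}[(i)]
\item $g'$ is continuous;
\item all $\pi_j$ are positive, and the density of $Z$ is positive almost everywhere on $I$;
\item all $\pi_j$ are positive, and $\X$ is the closure of a connected open set, as it is when $\X$ is convex.
\end{enumerate}
\end{prop}

Condition (A) is necessary, so we obtain an exact form of the theorem.

\begin{cor}
\label{cor:iff}
Assume conditions 1--5. If (A) fails, then model (\ref{msim}) is not identifiable. If at least one of the functions in condition 1 is continuously differentiable, then the model is identifiable if and only if (A) holds.
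\end{cor}

For their estimation theory, \citet[condition (C6)]{xiang16} assume positive proportions and continuous second derivatives. In that setting our only addition is that $I$ be an interval, which \citet{huang13} already require for a scalar predictor.

\section{Mixtures of Regression Models with Varying Single-Index Proportions}
\label{sec:mrsip}

For model (\ref{mrsip}), write $\bpi=(\pi_1,\ldots,\pi_k)$. Competitors and identifiability are defined as before, with the pairs $(\bbeta_j,\sigma_j^2)$ in place of the curves $\gamma_j$. Theorem 3.1 of \citet{xiang17} also fails as printed (Example 1), and it takes the following form.

\begin{thm}
\label{thm:mrsip}
Assume conditions 2 and 4. Suppose that the $\pi_j$ are positive and differentiable on $I$, that the $k$ pairs $(\bbeta_j,\sigma_j^2)$ are distinct, and that $\bpi(\balpha^T\bx)$ is not discrete on $\X$. Then model (\ref{mrsip}) is identifiable.
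\end{thm}

When $I$ is an interval, Proposition \ref{prop:auto} derives the last hypothesis from the nonconstancy of one $\pi_j$ in each of its three cases. The original assumption that $\X$ contains an open set is not needed.

\section{Counterexamples}
\label{sec:ex}

Take $p=k=2$. Given a differentiable function $g$ on $\R$, set
\begin{equation}
\pi_1=1-\pi_2=\frac{1}{1+e^{g}},\qquad m_1=g,\qquad m_2=g+1,\qquad \sigma_1=\sigma_2=e^{g}.
\label{links}
\end{equation}
Condition 5 holds on the whole line, because $m_2-m_1=1$. Suppose that $\bx=(x_1,x_2)^T$ has a density and that $g(x_1)=g(x_2)$ almost surely, this variable not being constant. Then the indices $(1,0)^T$ and $(0,1)^T$ both satisfy conditions 1--5 and give the same distribution. It remains to choose $g$ and $\bx$.

\medskip

\emph{Example 1:} Let $\bx$ be uniform on $[0,1]^2\cup[2,3]^2$. Let $g$ be infinitely differentiable, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$. This contradicts Theorem 2.1 of \citet{xiang17} as printed. The same proportions, with components $N(x_1,1)$ and $N(-x_1,1)$, contradict their Theorem 3.1.

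\medskip

\emph{Example 2:} Here (A) holds as well, so (B) cannot be removed from Theorem \ref{thm:msim}. The construction adapts the averaging device of \citet{katznelson74}. Enumerate the rationals of $(0,1)$ as $q_1,q_2,\ldots$, and define
\[
w_n(t)=\min\{1,\,8^{-n}|t-q_n|^{-1/2}\},\qquad u=\sum_{n\ge1}w_n,\qquad r=\max\{1-u,0\},
\]
with $w_n(q_n)=1$. Let $g(t)=\int_0^t r(s)\,ds$.

We check that $g$ is differentiable. The average of $|s|^{-1/2}$ over an interval is at most $4M^{-1/2}$, where $M$ is the maximum of $|s|$ on that interval. Hence the average of $w_n$ over any interval containing $t$ is at most $4w_n(t)$. As such an interval shrinks to $t$, the average of $|w_n-w_n(t)|$ tends to zero and stays below $5w_n(t)$. If $u(t)<\infty$, dominated convergence for series shows that the average of $|u-u(t)|$ tends to zero, so $g'(t)=r(t)$. If $u(t)=\infty$, a partial sum of $u$ exceeds $1$ near $t$, so $g$ is constant near $t$.

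Since $\int_0^1u\le4\sum_n8^{-n}<1$, we have $g(1)>g(0)$. On the other hand, $w_n=1$ near $q_n$, so $g$ is constant on an open interval $J_n$ with $q_n\in J_n\subset(0,1)$. Let $\bx$ be uniform on $\bigcup_n(J_n\times J_n)$. Then $g(x_1)=g(x_2)$ almost surely, and both coordinates have support $[0,1]$.

\section{Discussion}
\label{sec:disc}

The two added conditions have separate roles: (B) identifies the index, and (A) then identifies the functions. Condition 3 follows from condition 2, and nonconstancy serves only to verify (B). We do not claim that (B) is necessary for every design.

Several ingredients are borrowed. Lemma \ref{lem:normal} and its proof are classical \citep{teicher63,yakowitz68}. Varying one index while holding another fixed is standard for single-index models \citep{ichimura93,lin07}. Lemma \ref{lem:index} is a form of the familiar fact that two variables with a joint density can have only discrete functions in common. Transversality, its use to isolate crossings, and the passage from local to global labels go back to \citet{huang13}; see also \citet{wang14}. The exclusion of hyperplanes for linear components is as in \citet{hennig00}. Our contribution is the shorter argument, which applies Fubini's theorem to the unlabeled parameter and then treats one curve at a time, together with the corrected statement.

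The proof of \citet{xiang17} is in a supplement that we have not examined, so our comparison is with the published arguments described in the Introduction. We do not address their asymptotic results.

\appendix
\section{Proofs}

\subsection{Three Lemmas}

\begin{lem}
\label{lem:normal}
Distinct normal densities are linearly independent.
\end{lem}

\begin{proof}
In a nontrivial linear relation, discard the zero coefficients. Among the remaining densities of largest variance, take the one of largest mean. Divide the relation by it and let $y\to+\infty$. All other terms tend to zero, so its coefficient is zero, a contradiction.
\end{proof}

\begin{lem}
\label{lem:index}
Let $\balpha\ne\talpha$ both satisfy condition 4, let $S\subset\X$ be a Borel set, and let $g:I\to\R^d$ be continuous. If $g(\balpha^T\bx)$ takes finitely many values on each set $S\cap\{\talpha^T\bx=c\}$, then it is discrete on $S$.
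\end{lem}

\begin{proof}
The two vectors are not parallel, so there is a $\bv$ with $\talpha^T\bv=0$ and $\balpha^T\bv=1$. Let $V$ be the set of values that $g$ takes on sets of positive Lebesgue measure. It is countable, because those sets are disjoint. Put $N=\{\bx\in S:g(\balpha^T\bx)\notin V\}$. Along a line $\bx_0+t\bv$ the index $\talpha^T\bx$ is constant. So, at the points of $N$ on this line, $g(\balpha^T\bx_0+t)$ takes finitely many values, each on a null set of $t$. By Fubini's theorem, $N$ is null.
\end{proof}

We use the following immediate consequence of the definition of the derivative.
\begin{itemize}
\item[($*$)] If two differentiable curves differ at $z$ in value or in derivative, then they differ at every point of some punctured neighborhood of $z$.
\end{itemize}

\begin{lem}
\label{lem:curve}
Let $I$ be an interval, and let $\gamma_1,\ldots,\gamma_k$ be differentiable and satisfy condition 5. If $\psi$ is differentiable and $\psi(z)\in\{\gamma_1(z),\ldots,\gamma_k(z)\}$ for all $z\in I$, then $\psi=\gamma_j$ for some $j$.
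\end{lem}

\begin{proof}
Let $U_j$ be the interior of $\{\psi=\gamma_j\}$ in $I$. These open sets are disjoint by condition 5. Fix $z\in I$. By condition 5 again, at most one $\gamma_j$ has the same value and derivative as $\psi$ at $z$. So ($*$) gives a punctured neighborhood of $z$ on which $\psi$ avoids all the curves except one, say $\gamma_j$. Then $\psi=\gamma_j$ there, and also at $z$ by continuity. Thus the $U_j$ cover $I$. Since $I$ is connected, one of them equals $I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:msim}}

Let $(\talpha,\ttheta)$ be a competitor. For each $y$, the two conditional distribution functions agree almost surely and are continuous in $\bx$, so they agree on $\X$. Hence the two conditional densities coincide for every $\bx\in\X$.

\emph{Step 1: the unlabeled parameter.} Let $D$ be the set of $z\in I$ at which all $\pi_j(z)$ are positive and the $\gamma_j(z)$ are distinct. Put $S=\{\bx\in\X:\balpha^T\bx\in D\}$. By ($*$), each set $\{\gamma_i=\gamma_j\}$ with $i\ne j$ consists of isolated points, and so is countable. Therefore $\X_+\setminus S$ is null. By (A), each open set $\{\pi_j>0\}$ is dense in $I$, so $D$ is open and dense in $I$.

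For $\bx\in S$, the true mixture has $k$ distinct components with positive weights. By Lemma \ref{lem:normal}, each of them occurs with the same weight in the competing mixture, which has only $k$ terms. Thus
\begin{equation}
\btheta(\balpha^T\bx)\text{ is a relabeling of }\ttheta(\talpha^T\bx)\quad\text{for every }\bx\in S.
\label{key}
\end{equation}

\emph{Step 2: the index.} By (\ref{key}), $\btheta(\balpha^T\bx)$ takes at most $k!$ values on each set $S\cap\{\talpha^T\bx=c\}$. If $\talpha\ne\balpha$, Lemma \ref{lem:index} makes it discrete on $S$, and hence on $\X_+$, contrary to (B). So $\talpha=\balpha$.

\emph{Step 3: the labels.} Now $\btheta(z)$ is a relabeling of $\ttheta(z)$ for all $z$ in $D_0=D\cap\balpha^T\X$, which is dense in $I$. By continuity, $\tilde\gamma_l(z)\in\{\gamma_1(z),\ldots,\gamma_k(z)\}$ for all $l$ and all $z\in I$. Lemma \ref{lem:curve} gives $\tilde\gamma_l=\gamma_{\tau(l)}$ on $I$ for some index $\tau(l)$. At each $z\in D_0$ the points $\tilde\gamma_l(z)$ are distinct, so $\tau$ is a permutation and is the relabeling in (\ref{key}). Hence $\tilde\pi_l=\pi_{\tau(l)}$ on $D_0$, and on $I$ by continuity. \qed

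\subsection{Proofs of Proposition \ref{prop:auto} and Corollary \ref{cor:iff}}

\begin{proof}[Proof of Proposition \ref{prop:auto}]
Suppose that $g(\balpha^T\bx)$ lies in a countable set $V$ for almost every $\bx\in\X_+$.

In case (i), the set $\{g'\ne0\}$ is nonempty and open in $I$. By (A), it contains an open interval $J$ on which all $\pi_j$ are positive. Since $J\subset I$, we have $P(Z\in J)>0$. So $Z$ gives positive probability to $J\cap g^{-1}(V)$. This set is countable because $g$ is injective on $J$, which contradicts the fact that $Z$ has a density.

In the other cases, $g(z)\in V$ for almost every $z$ in an interval $J$ whose closure is $I$. In case (ii) take $J=I$. In case (iii) take $J=\balpha^TO$, where $O$ is the connected open set, and apply Fubini's theorem to the nonempty open slices of $O$. An everywhere differentiable function maps null sets to null sets \citep[Lemma 7.25]{rudin87}. Hence the interval $g(J)$ is null, so it is a single point. Then $g$ is constant on $I$, a contradiction.
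\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Sufficiency follows from Theorem \ref{thm:msim} and Proposition \ref{prop:auto}(i). For necessity, note that $k\ge2$ because $\pi_1$ is not constant.

If the closed set $I$ is not an interval, choose $c\notin I$ with points of $I$ on both sides, and exchange labels 1 and 2 for $z>c$. This gives a competitor. Each side is uncountable, so it contains a point where the $\gamma_j$ are distinct. Therefore no single permutation matches the competitor to $\btheta$.

If $\pi_j$ vanishes on a subinterval, add to $m_j$ a smooth function supported there, chosen so that the new value at some point $z$ differs from every $m_i(z)$. This too gives a competitor that is not a relabeling of $\btheta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mrsip}}

As before, the true and competing conditional densities coincide on $\X$. Remove from $\X$ the hyperplanes orthogonal to the nonzero differences among $\bbeta_1,\ldots,\bbeta_k,\tilde\bbeta_1,\ldots,\tilde\bbeta_k$, and call the remainder $S$. Then $\X\setminus S$ is null, and $S$ has probability one.

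For $\bx\in S$, two of the $2k$ component densities are equal only if their pairs $(\bbeta,\sigma^2)$ are equal. Lemma \ref{lem:normal}, applied at one point of $S$, shows that the competing pairs are a permutation of the true ones. Relabel them to agree. The same lemma then gives $\bpi(\balpha^T\bx)=\tilde\bpi(\talpha^T\bx)$ for all $\bx\in S$. If $\talpha\ne\balpha$, Lemma \ref{lem:index} makes $\bpi(\balpha^T\bx)$ discrete on $\X$, which is excluded. So $\talpha=\balpha$, and $\tilde\bpi=\bpi$ on $\balpha^TS$. This set is dense in $I$, so the equality holds on $I$ by continuity. \qed

\end{document}
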